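\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ws}{w^\star}
\newcommand{\as}{a^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}

\title{The Sample Complexity of Joint Learning\\ in the Gaussian Single Index Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to learn a Gaussian single-index model by gradient flow on the empirical square loss, run simultaneously on the direction and on $K$ Hermite coefficients of the link. For information exponent $s\ge3$, concentration arguments ask for about $d^s$ samples. We show that below this size the flow obeys a different mechanism: it overfits exponentially fast, at a different rate in each Hermite mode, and this instability can carry the signal. If the squared label is correlated with the index, which is the generic case, and $K\ge s+3$, then $d^{1+\eps}$ samples suffice whatever the value of $s$. If it is not, $d^{s-\gamma+\eps}$ samples suffice with asymptotic probability at least one half. Here $\gamma=s/K$ without regularization, and $\gamma$ is an explicit function of the kernel under a ridge penalty. For an open family of penalties we prove that this fractional exponent is sharp. With fewer samples the flow stays uncorrelated with the target \emph{for all time}, and success with high probability has a second threshold at $d^s$.
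\end{abstract}

\section{Introduction}

A feature and the predictor built on it are usually trained together, on the same data. The simplest setting in which this can be analyzed is the single-index model
\[
x\mapsto\varphi^\star(\ip{\ws}{x}),
\]
with Gaussian inputs in $\R^d$, an unknown direction $\ws$ and an unknown link $\varphi^\star$~\cite{DH,BH}. Its difficulty is commonly measured by the information exponent $s$, the degree of the first nonzero Hermite coefficient of $\varphi^\star$. For $s\ge3$ and a known link, online SGD needs about $d^{s-1}$ samples~\cite{BGJ21}. Smoothing or averaging brings this down to $d^{s/2}$~\cite{DNGL,WDL}, and transforming the labels replaces $s$ by the generative exponent~\cite{DPLB}.

Pillaud-Vivien and Schertzer~\cite{PS} analyzed the flow that trains the link and the direction at the same speed. On the population loss it leaves the equator after a time of order $d^{s-1}$. Unlike the flow with a known link, it succeeds for either sign of the initial correlation. They left open its sample complexity, and the way this depends on the number of learned coefficients and on the spectrum of the target. The closest finite-sample analyses compare empirical and population gradients and ask for about $d^s$ samples. This is proved in~\cite{BBSS}, with the link frozen during a first stage, and argued informally in~\cite{BBP} for a two-timescale flow.

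We analyze the empirical flow directly, with no clipping, sample splitting or frozen stage, and obtain three results. First, when the squared label is correlated with $\ip{\ws}{x}$, the flow learns from $d^{1+\eps}$ samples for every $s\ge3$. Second, when this correlation vanishes, it learns with probability at least $1/2-o(1)$ from $d^{s-\gamma+\eps}$ samples, where $\gamma\in(0,1]$ depends on the class of links that the learner uses. Third, when the penalty favors the linear mode, we prove matching lower bounds that hold for all time. The exponent of the sample complexity can then be any real number in $(s-1,s)$, and the insensitivity to signs found in~\cite{PS} sets in only at $d^s$ samples.

It is known that reusing samples produces nonlinear functions of the labels and can beat the information exponent. This idea is due to~\cite{Dandi,LOSW,Arnaboldi}, and the squared label appears in the alternating updates of~\cite{TME}. These works use finitely many large steps or stochastic updates designed for the purpose. Full-batch dynamics for problems of exponent two are studied in~\cite{Kov,MW}. What our first result adds is that the unmodified flow amplifies this effect all the way to recovery, although each sample has a vanishing influence. As for lower bounds, those of~\cite{BGJ20} for tensor PCA concern Langevin dynamics with specially chosen initial laws. We know of no published matching upper and lower bounds, valid for all time, for a full-batch gradient method started at random in a model with $s\ge3$.

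\section{Problem Setup}

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with $X\sim\mathcal N(0,I_d)$. The law of $Y$ given $X$ depends only on $Z=\ip{\ws}{X}$, where $\ws\in\mathcal S_{d-1}$, and the law of $(Z,Y)$ does not depend on $d$. We assume that $Y$ is centered with finite moments of all orders, and we write $\sigma^2=\E[Y^2]$.

\paragraph{Two parameters of the target.} Let $(h_k)$ be the orthonormal Hermite polynomials, and let $\as_k=\E[Yh_k(Z)]$ be the coefficients of $\varphi^\star(z)=\E[Y\mid Z=z]$. Set
\[
s=\min\{k\ge1:\as_k\ne0\},\qquad \chi=\E[Y^2Z]/\sigma^2 .
\]
Throughout, $3\le s<\infty$. With independent additive noise, $\sigma^2\chi=2\sum_k\sqrt{k+1}\,\as_k\as_{k+1}$, so $\chi\neq0$ for a generic link of exponent $s$, while $\chi=0$ for even or odd links. Labels in $\{-1,1\}$ also give $\chi=0$.

\paragraph{Model class and loss.} The learner uses links $f_a=\sum_{k=1}^Ka_kh_k$, with $K\ge s$ fixed, and minimizes
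\[
\widehat{\mathcal L}(a,w)=\frac1{2n}\sum_{i=1}^n\big(f_a(\ip{w}{X_i})-Y_i\big)^2+\frac12\sum_{k=1}^K\mu_ka_k^2,\qquad w\in\mathcal S_{d-1}.
\]
The ridge weights $\mu_k\ge0$ are fixed and may all vanish. They enter through
\[
\rho_k=\frac1{1+\mu_k},\qquad\lambda_k=k\rho_k,\qquad\Lambda=\max_{k\le K}\lambda_k,\qquad\gamma=\frac{\lambda_s}{\Lambda}.
\]
Without regularization, $\lambda_k=k$ and $\gamma=s/K$.

\paragraph{High-dimensional scaling.} We let $d\to\infty$ with $n=\lfloor d^\alpha\rfloor$ for a fixed $\alpha>1$, and put
\[
\delta=\sigma\sqrt{d/n},\qquad\zeta=\max(\delta,d^{-1/2}).
\]
Constants may depend on $\alpha$, $K$, $(\mu_k)$ and the law of $(Z,Y)$.

\section{Gradient Flow Dynamics}

\paragraph{The empirical flow.} We study
\[
\dot a=-\nabla_a\widehat{\mathcal L}(a,w),\qquad\dot w=-\nabla^{\mathcal S_{d-1}}_w\widehat{\mathcal L}(a,w).
\]
The initialization is that of~\cite{PS}: $w_0$ is uniform on the sphere and each $k^2a_k(0)$ is uniform on $[-1,1]$, all independently. The flow exists for all time because the loss is smooth and nonnegative. We write $m_t=\ip{w_t}{\ws}$.

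\paragraph{Signal and noise.} Let $H_k(x)$ be the symmetric tensor with $H_k(x)[w^k]=h_k(\ip wx)$ for unit $w$. Brackets denote contraction, so $H_k(x)[w^{k-1}]$ is a vector. The data enter through
\[
T_k=\frac1{n\delta}\sum_{i=1}^n\big(Y_iH_k(X_i)-\as_k(\ws)^{\otimes k}\big),\qquad S_l=\frac1{n\delta}\sum_{i=1}^nH_l(X_i),
\]
for $1\le k\le K$ and $1\le l\le2K$. We index these tensors by a \emph{type} $\nu$, and write $N_\nu$ for the tensor and $k_\nu$ for its order. Put $\xi_k=T_k[w^k]$ and $Q_l(a)=\frac12\E[f_a(Z)^2h_l(Z)]$, and define $u_{T_k}=\delta a_k$ and $u_{S_l}=-\delta Q_l(a)$. We abbreviate $u_{T_k}$ to $u_k$.

\begin{lemma}\label{lem:ode}
Let $\psi=\sum_kka_k\as_km^{k-1}$ and $\theta=m\psi+\sum_\nu k_\nu u_\nu N_\nu[w^{k_\nu}]$. Then
\begin{align}
\dot a_k&=-a_k/\rho_k+\as_km^k+\delta\xi_k-\delta\sum_l\partial_kQ_l(a)\,S_l[w^l],\label{eq:a}\\
\dot w&=\psi\,\ws-\theta\,w+\sum_\nu k_\nu u_\nu N_\nu[w^{k_\nu-1}].\label{eq:w}
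\end{align}
\end{lemma}

For $\delta=0$ and $\mu=0$ these are the equations of~\cite{PS}. For $\delta>0$ they no longer close on $(a,m)$.

\section{Convergence Behavior of the Empirical Flow}

We say that the flow \emph{recovers the model} if there is a sign $\varsigma\in\{-1,1\}$ such that
\[
\|w_t-\varsigma\ws\|+\max_{k\le K}|a_k(t)-\varsigma^k\rho_k\as_k|\le d^{o(1)}\sqrt{d/n}\qquad\text{for all }t\ge C\delta^{-2}\log d .
\]
Without regularization, the predictor then equals the degree-$K$ truncation of the target up to an $L^2$ error of $d^{o(1)}\sqrt{d/n}$. We say that the flow \emph{is trapped} if
\[
\sup_{t\ge0}|m_t|\le d^{o(1)}\zeta .
\]
Here $C$ and the $o(1)$ terms are deterministic. Probabilities refer to both the sample and the initialization. Let $t_{\rm rec}$ be the first time at which $|m_t|=1/2$.

\subsection{Main theorems}

\begin{theorem}[Nearly linear sample size]\label{thm:generic}
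Assume $\chi\ne0$, $\mu=0$ and $K\ge s+3$. For every $\alpha\in(1,2]$, with probability tending to one, the flow recovers the model and
\[
t_{\rm rec}=(1+o(1))\,\frac{2s-3}{(s-1)(2K-1)}\,\frac{\log(1/\delta)}{\delta^2}.
\]
\end{theorem}

The information exponent thus affects only a constant in the recovery time. With $d^{1+\eps}$ samples this time is of order $d^\eps\log d$, against $d^{s-1}$ with infinitely many.

\begin{theorem}[A fractional exponent]\label{thm:upper}
Assume $\chi=0$. Let $K\ge s$ and $(\mu_k)$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha>s$, the flow recovers the model with probability tending to one.
\item If $s-\gamma<\alpha\le s$, it recovers the model on an event of probability $1/2-o(1)$. For $\alpha<s$, on this event, $t_{\rm rec}=(1+o(1))\frac{s-\alpha}{2\lambda_s}\delta^{-2}\log d$.
\item If $\alpha<s-\gamma$, then for each $\eps>0$, with probability tending to one, $|m_t|\le d^{o(1)}\zeta$ for all $t\le(1-\eps)t_{\rm fit}$, where $t_{\rm fit}=\Lambda^{-1}\delta^{-2}\log(1/\zeta)$.
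\end{enumerate}
\end{theorem}

The time $t_{\rm fit}$ is the time the fastest mode needs to fit the noise. Hence $d^{s-\gamma}$, which is $d^{s(1-1/K)}$ without regularization, is the threshold for learning before overfitting. When the fastest mode is the linear one, we can follow the flow forever.

\begin{theorem}[Lower bounds for all time]\label{thm:lower}
Assume $\chi=0$ and $\lambda_1>\lambda_k$ for $2\le k\le K$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha<s-\gamma$, the flow is trapped with probability tending to one.
\item If $s-\gamma<\alpha<s$, it is trapped with probability at least $1/2-o(1)$ for even $s$, and at least $1/4-o(1)$ for odd $s$.
\end{enumerate}
\end{theorem}

Under the assumptions of Theorem~\ref{thm:lower}, the asymptotic probability of recovery is therefore as follows.
\[
\begin{array}{c|ccc}
&1<\alpha<s-\gamma&s-\gamma<\alpha<s&\alpha>s\\\hline
s\text{ even}&0&1/2&1\\
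s\text{ odd}&0&\text{between }1/2\text{ and }3/4&1
\end{array}
\]

\subsection{Description of the dynamics and sketch of the proof}

\paragraph{Overfitting is a linear instability.} The coefficient $a_k$ quickly relaxes to $\rho_k\delta\xi_k$, which is pure noise. The direction then moves along $\nabla\xi_k$, and this increases $|\xi_k|$. The gradients $\nabla\xi_k(w_0)$ are nearly orthogonal, with squared norms close to $k$. Hence
\begin{equation}\label{eq:seed}
\xi_k(t)\simeq p_ke^{\lambda_k\delta^2t},\qquad p_k:=\xi_k(0)+\lambda_k\delta a_k(0).
\end{equation}
The seeds $p_k$ are of order $\zeta$. The fastest mode becomes of order one at time $t_{\rm fit}$, when mode $s$ has size $\zeta^{1-\gamma}$.

\paragraph{Case $\chi\ne0$.} Consecutive modes are computed from the same samples. As a result, $\nabla^2\xi_{k+1}\nabla\xi_k$ has a component $\chi k\sqrt{k+1}$ along $\ws$. Fitting the noise thus creates a correlation $m\asymp\xi_K\xi_{K-1}$. Once $m^{2s-2}$ exceeds $\delta^2$, the population drift takes over.

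\paragraph{Case $\chi=0$.} Now $\dot m\simeq s\as_sa_sm^{s-1}$, and $a_s$ consists of amplified noise. Its sign is favorable with probability one half. In that case $m$ escapes from the scale $d^{-1/2}$ when $\int a_s\asymp\xi_s/\delta$ reaches $d^{(s-2)/2}$. This happens before $t_{\rm fit}$ exactly when $\alpha>s-\gamma$. If it does not, and the linear mode is the fastest, then $w$ aligns with $\pm\sum_iY_iX_i$, where all other modes are damped. This is akin to the trivialization of a spin glass landscape by an external field~\cite{Fyo}.

\paragraph{Method.} Mode $s$ must be followed with a precision far below the size of the fastest mode, which uniform concentration cannot provide. We expand the trajectory to a high fixed order in tree-shaped contractions of the noise tensors, in the spirit of~\cite{BLM,JP}. We then prove selection rules that say which trees are not small.

\section{The Role of the Kernel}

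Consider the Hermite RKHS of~\cite{PS}, with norm $\|f_a\|_{\mathcal H}^2=\sum_ka_k^2/\mathsf c_k$. The penalty $\frac\mu2\|f_a\|^2_{\mathcal H}$ corresponds to $\mu_k=\mu/\mathsf c_k$. For $\mathsf c_k=k^{-3}$, the inequality $\lambda_1>\lambda_k$ reads $\mu>1/(k(k+1))$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following.

\begin{corollary}
Let $\chi=0$, $\mathsf c_k=k^{-3}$ and $\mu>1/6$. The probability of recovery tends to zero for $\alpha<\alpha_c$ and is at least $1/2-o(1)$ for $\alpha>\alpha_c$, where
\[
\alpha_c=s-\frac{s(1+\mu)}{1+\mu s^3}.
\]
\end{corollary}

Changing the ridge parameter by a constant factor therefore changes the sample complexity by a power of $d$. Any exponent $s-\gamma\in(s-1,s)$ is obtained by taking $\mu_1=0$, $\mu_s=s/\gamma-1$ and the other weights large.

\section{Conclusion and Outlook}

Below $d^s$ samples, joint learning is governed by the rates at which the Hermite modes overfit. Overfitting creates the correlation with the target when $\chi\ne0$. When $\chi=0$, it amplifies the informative mode by a power of $d$ that the learner controls.

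Our results determine exponents only, and they leave several cases open. Theorem~\ref{thm:generic} is limited to $n\le d^2$, and we do not treat $s\le2$. Above all, when the fastest mode is not linear, which includes the unregularized flow, our lower bound stops at $t_{\rm fit}$. After that time the flow moves in a spin glass landscape, and we do not know whether it can still find the signal.

\clearpage
\appendix
\noindent{\huge\textbf{Appendix}}

\bigskip
\noindent The proofs are arranged in five sections.
\begin{itemize}
\item Section~\ref{app:trees} proves Lemma~\ref{lem:ode} and estimates contractions of the noise tensors. The arguments after it are deterministic.
\item Section~\ref{app:exp} expands the trajectory in these contractions.
\item Section~\ref{app:amp} treats the overfitting phase and proves Theorem~\ref{thm:upper}(iii).
\item Section~\ref{app:rec} proves Theorem~\ref{thm:generic} and Theorem~\ref{thm:upper}(i)--(ii).
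\item Section~\ref{app:trap} proves Theorem~\ref{thm:lower}.
\end{itemize}
A deterministic sequence $\ell=d^{o(1)}$ with $\ell\ge\log^2d$ is fixed at the end of Section~\ref{app:trees}. We write $A\lesssim B$ or $A=O_*(B)$ if $|A|\le\ell^CB$, and $A\approx B$ if $A\lesssim B\lesssim A$. We write $A\ll B$ or $A=o_*(B)$ if $|A|\le d^{-c}B$. Here $c,C>0$ are constants and $d$ is large.

Most estimates are proved by continuity in time: we assume a list of bounds and recover them with strictly better constants. An assumed bound $A\lesssim B$ means $|A|\le\ell^{C_0}B$ with $C_0$ large. When such a bound is recovered, it enters only through terms that carry a further factor $\ll1$, so the recovered exponent does not depend on $C_0$.

\section{Gradient Flow Dynamics and the Noise Tensors}\label{app:trees}

\begin{proof}[Proof of Lemma~\ref{lem:ode}]
We have $\frac12f_a^2=\frac12\|a\|^2+\sum_{l=1}^{2K}Q_l(a)h_l$. On the sphere, up to a constant,
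\[
\widehat{\mathcal L}=\sum_k\frac{a_k^2}{2\rho_k}-\sum_ka_k\big(\as_km^k+\delta T_k[w^k]\big)+\delta\sum_lQ_l(a)S_l[w^l].
\]
Differentiate, and project the gradient in $w$ on the tangent space.
\end{proof}

\paragraph{Networks.} A \emph{network} is a finite connected multigraph whose vertices have types. A vertex of type $\nu$ has $k_\nu$ legs. Each leg is either half of an edge or carries a \emph{leaf}, which is $w_0$ or $\ws$. The value $\val(G)$ is the corresponding full contraction of the tensors $N_\nu$. The cycle rank is $\mathsf r(G)=\#\text{edges}-\#\text{vertices}+1$, and $G$ is a \emph{tree} if $\mathsf r(G)=0$. We condition on $w_0$ and assume $|m_0|\le d^{-1/2}\log d$, which has probability tending to one.

\paragraph{Diagrams.} We use the product formula for Wick powers~\cite[Chapter 3]{Janson}. It expresses a tensor product of Wick powers of $X$ as a sum over partial matchings of their legs, with no pair inside one factor. Matched legs are joined by $I_d$, and the $l$ remaining legs carry the $l$-th Wick power $\sqrt{l!}\,H_l(X)$. In addition, for any polynomial $F$,
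\[
\E[F(Y)H_l(X)]=\E[F(Y)h_l(Z)]\,(\ws)^{\otimes l}.
\]
A \emph{diagram} on a disjoint union of networks is a partition of the vertices into blocks of size at least two, together with such a partial matching inside each block. Unmatched legs receive a \emph{cap} $\ws$. Following edges and matched pairs alternately gives closed \emph{loops} and open \emph{strands}, which end at leaves or caps. A strand is \emph{mixed} if it has one end $w_0$ and one end $\ws$.

Each $N_\nu$ is a centered sum of $n$ independent terms. The joint cumulant of a block $I$ therefore carries the factor $n(n\delta)^{-|I|}=(\sigma^2d)^{1-|I|}\delta^{|I|-2}$. By the moment-cumulant formula, the expectation of a product of values is a sum over diagrams of the terms
\begin{equation}\label{eq:diagram}
d^{\,\#\text{loops}}\;m_0^{\,\#\text{mixed strands}}\prod_I\mathsf k_I\,d^{1-|I|}\delta^{|I|-2},
\end{equation}
with coefficients $\mathsf k_I$ that do not depend on $d$. For blocks of size two we have the following.
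\begin{itemize}
\item A block $(T_j,T_k)$ has at least $|j-k|$ caps. With no cap, $j=k$ and $\mathsf k_I=1/k!$. With one cap, $|j-k|=1$ and $\mathsf k_I=\chi/\sqrt{j!k!}$.
\item A block $(T_j,S_k)$ has $\mathsf k_I=0$ unless it has at least $s$ caps.
\item A block $(S_j,S_k)$ has $\mathsf k_I=0$ unless it has no cap.
\end{itemize}
The \emph{quotient graph} of a diagram is obtained by merging each block into one vertex and keeping all edges. A diagram on a single tree is \emph{principal} if all blocks are pairs, no strand is mixed, and the number of loops equals the cycle rank of the quotient graph. Let $\val_\infty(G)$ be the sum of~\eqref{eq:diagram} over principal diagrams. It does not depend on $d$, and it vanishes if $G$ has an odd number of vertices.

\begin{lemma}\label{lem:moments}
For every network $G$ and even $p$, $\|\val(G)\|_{L^p}\le C_{G,p}\,d^{\,\mathsf r(G)}$. For every tree, $\|\val(G)-\val_\infty(G)\|_{L^p}\le C_{G,p}\,\zeta\log d$.
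\end{lemma}

\begin{proof}
Consider a diagram on $p$ copies of $G$, with $V$ vertices in all, $B$ blocks, and $q$ connected components in the quotient graph. There are $V-p+p\,\mathsf r(G)$ edges. The loops are edge-disjoint nonempty closed trails of the quotient graph, hence linearly independent in its cycle space. So their number is at most $V-p+p\,\mathsf r(G)-B+q$. The power of $d$ in~\eqref{eq:diagram} is then at most $p\,\mathsf r(G)+q-p$. Since $q\le p$, the first claim follows.

For a tree and $p=1$, a non-principal diagram gains a factor $\delta$, $|m_0|$ or $1/d$. Thus $\E\val(G)=\val_\infty(G)+O(\zeta\log d)$. By inclusion-exclusion, the centered $p$-th moment is the sum over diagrams in which no copy is a union of blocks. These have $q\le p/2$, so this moment is $O(d^{-p/2})$.
\end{proof}

\begin{lemma}[Selection rules]\label{lem:rules}
Let $G$ be a tree with $\val_\infty(G)\ne0$.
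\begin{enumerate}[label=(\alph*)]
\item If $\chi=0$, then either $G$ has at least two leaves $\ws$, or it has none and every type occurs an even number of times.
\item Suppose that $G$ has no vertex of a type $S_l$. Give weight $K-k$ to each vertex $T_k$ and weight $1$ to each leaf $\ws$. Then each weight is at most the sum of the others.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a principal diagram with a nonzero coefficient. Form an auxiliary multigraph whose nodes are the leaves $\ws$ and the blocks that have caps, and whose links are the strands with two ends $\ws$. No strand is mixed, so a leaf has degree one and the degree of a block is its number of caps. A cycle in this multigraph would give a closed trail of the quotient graph that is edge-disjoint from the loops. This is impossible, because the loops exhaust the cycle rank. So it is a forest without isolated nodes.

(a) If $\chi=0$, no block has exactly one cap. A nonempty forest has at least two nodes of degree one, and these must be leaves $\ws$. If the forest is empty, there are no caps and no leaves $\ws$, and each block pairs two vertices of the same type.

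(b) A node of degree one is a leaf $\ws$ or a block $(T_j,T_{j+1})$, so it has weight at least one. The component of a leaf $\ws$ contains another such node, which proves the claim for leaves. Let a vertex $T_k$ be paired with $T_j$. Its block has degree at least $|j-k|$, and each branch at this block contains a node of degree one. So the other weights sum to at least $K-j+|j-k|\ge K-k$.
\end{proof}

\begin{lemma}[Explicit values]\label{lem:values}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The tree $\ip{T_k[w_0^{k-1}]}{N_\nu[w_0^{k_\nu-1}]}$ has $\val_\infty=1/k$ if $\nu=T_k$, and $0$ otherwise.
\item The tree $\ip{T_j[w_0^{j-2},\ws]}{T_k[w_0^{k-1}]}$ has $\val_\infty=\chi/(k\sqrt{k+1})$ if $j=k+1$, and $0$ otherwise.
\item Let $\chi=0$, $k\ge2$, $v=\beta_0w_0+\beta_1T_1$ and $v'=\beta_0'w_0+\beta_1'T_1$. Extend $\val_\infty$ by multilinearity. Then $\ip{T_k[v^{k-1}]}{T_k[(v')^{k-1}]}$ has $\val_\infty=(\beta_0\beta_0'+\beta_1\beta_1')^{k-1}/k$.
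\end{enumerate}
\end{lemma}

\begin{proof}
In (a) and (b) the only edge must form a loop. Legs with a leaf $w_0$ must be matched with one another, and the leg with a leaf $\ws$ must be capped. When this is possible, there are $(k-1)!$ matchings. Multiply by the coefficients $\mathsf k_I$ listed above.

In (c) there are no caps, by the proof of Lemma~\ref{lem:rules}(a). So the two vertices $T_k$ form a block, and the vertices $T_1$ form some number $j$ of pairs. The quotient graph has cycle rank $j+1$. Hence the central edge and the $j$ pairs must each form a separate loop. Principal diagrams thus correspond to the bijections between the other $k-1$ legs on the two sides that match $w_0$ with $w_0$ and $T_1$ with $T_1$. Each has coefficient $1/k!$. Summing gives the formula.
\end{proof}

\paragraph{Rooted trees.} A \emph{rooted tree} $\tau$ is one of the symbols $\circ$ and $\star$, or an expression $\nu(\tau_1,\dots,\tau_{k_\nu-1})$. It defines a vector through
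\[
g_\circ=w_0,\qquad g_\star=\ws,\qquad g_\tau=N_\nu[g_{\tau_1},\dots,g_{\tau_{k_\nu-1}}].
\]
Its \emph{order} $|\tau|$ is its number of vertices of types other than $T_1$. There are finitely many rooted trees of each order.

\paragraph{The good event.} Only finitely many trees will be used. By Lemma~\ref{lem:moments} and Markov's inequality, we can choose $\ell=d^{o(1)}$ so that, with probability tending to one, all of them satisfy
\begin{equation}\label{eq:good}
|\val-\val_\infty|\le\ell\zeta,\quad\|g_\tau\|\le\ell,\quad\|N_\nu[g_{\tau_1},\dots,g_{\tau_{k_\nu-2}}]\|_{\rm op}\le\ell,\quad\|N_\nu\|_{\rm F}\le\ell d^K.
\end{equation}
Indeed, $\|g_\tau\|^2$ is the value of a tree, and $\|N_\nu\|_{\rm F}^2$ is that of a network of cycle rank $k_\nu-1$. For the symmetric matrix $M$ in the third bound, $\operatorname{tr}M^{2q}$ is the value of a network of cycle rank one. So $\E\|M\|_{\rm op}^{2q}\le C_qd$ for every $q$.

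By the central limit theorem, conditionally on $w_0$ and $a(0)$, the variables $\sqrt d\,\xi_k(0)$ for $k\le K$ and $\sqrt d\,\ip{T_1}{\ws}$ converge to independent nondegenerate centered Gaussians. Moreover $a_k(0)$ has a bounded density. With $p_k$ as in~\eqref{eq:seed}, we may therefore also assume that
\[
|p_k|/\zeta,\quad\sqrt d\,|m_0|,\quad\sqrt d\,|\ip{T_1}{\ws}|\quad\text{all lie in }[1/\ell,\ell].
\]
When $\alpha>2$ we have $\delta\ll d^{-1/2}$, so that
\begin{equation}\label{eq:signs}
\text{given }w_0,\text{ the signs of }p_1,\ p_s\text{ and }\ip{T_1}{\ws}\text{ are asymptotically independent and fair.}
\end{equation}
From now on we work on this good event.

\section{Expansion of the Trajectory}\label{app:exp}

We regard $\psi$, $\theta$ and $u_\nu$ as given functions of time, and put
\[
R(t,t')=e^{-\int_{t'}^t\theta},\qquad B_\nu(t)=\int_0^tR(t,t')|u_\nu(t')|\,dt',\qquad B_\star(t)=\int_0^tR(t,t')|\psi(t')|\,dt'.
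\]
A bar denotes the running supremum of an absolute value. Define $c_\circ(t)=R(t,0)$ and $c_\star(t)=\int_0^tR(t,t')\psi(t')\,dt'$. For $\tau=\nu(\tau_1,\dots,\tau_{k_\nu-1})$, define
\begin{equation}\label{eq:coef}
c_\tau(t)=k_\nu\int_0^tR(t,t')\,u_\nu(t')\prod_ic_{\tau_i}(t')\,dt'.
\end{equation}
We write $c_1$ for the coefficient of the tree $T_1$. By induction, $|c_\tau|$ is at most a constant times a product with a factor $\bar B_\nu$ for each vertex of type $\nu\ne T_1$, and a factor $\bar c_1$, $\bar c_\circ$ or $\bar c_\star$ for each $T_1$, $\circ$ or $\star$.

\begin{lemma}\label{lem:expansion}
Fix $\eps_0>0$, and let $J$ be a large enough constant. Consider an initial time interval, possibly infinite, on which $|c_\circ|,|c_\star|,|c_1|\le2$ and $B_\nu\le d^{-\eps_0}$ for all $\nu\ne T_1$. Let $\tilde w=\sum_{|\tau|\le J}c_\tau g_\tau$. On this interval, replacing $w$ by $\tilde w$ changes each of $w$, $N_\nu[w^{k_\nu-1}]$ and $N_\nu[w^{k_\nu}]$ by at most $\delta^{10}$. In particular $\|N_\nu[w^{k_\nu-1}]\|\lesssim1$.
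\end{lemma}

\begin{proof}
The vector $\tilde w$ solves~\eqref{eq:w}, except that the trees of order larger than $J$ are omitted from $N_\nu[\tilde w^{k_\nu-1}]$. The omitted terms have norm $O_*(d^{-\eps_0J})$. Let $e=w-\tilde w$. By~\eqref{eq:good}, as long as $\|e\|\le1$,
\[
\big\|N_\nu[w^{k_\nu-1}]-N_\nu[\tilde w^{k_\nu-1}]\big\|\lesssim\|e\|+d^K\|e\|^2 .
\]
The type $T_1$ produces no error of either kind. Variation of constants gives
\[
\bar e\lesssim d^{-\eps_0}\big(\bar e+d^K\bar e^{\,2}+d^{-\eps_0J}\big).
\]
If $\eps_0J>K$, continuity gives $\bar e\le d^{-\eps_0J}$. The claims follow by increasing $J$.
\end{proof}

The scalars $m$, $N_\nu[w^{k_\nu}]$ and $N_\nu[w^{k_\nu-1},\ws]$ are thus finite sums of \emph{terms}, each a product of coefficients times the value of a tree. We call a term \emph{principal} if its tree has $\val_\infty\ne0$. The error $\delta^{10}$ is negligible everywhere and will be omitted.

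\section{The Overfitting Phase}\label{app:amp}

Let \emph{Case I} be the setting of Theorem~\ref{thm:generic}, in which $\lambda_k=k$ and $\zeta\approx\delta$. Let \emph{Case II} be the setting $\chi=0$. Define
\[
x_k(t)=\zeta e^{\lambda_k\delta^2t},\qquad b_\nu(t)=\int_0^t|u_\nu|,\qquad b_\star(t)=\int_0^t|\psi|,
\]
with $b_k=b_{T_k}$, and
\[
D(t)=\frac{\chi\sqrt K}{2K-1}\,p_Kp_{K-1}\,e^{(2K-1)\delta^2t}.
\]
In Case II, $D=0$. The flow does not depend on the orientation of $\ws$. We choose it so that $D>0$ in Case I and $m_0>0$ in Case II. Replacing $(Y,a)$ by $(-Y,-a)$ if necessary, we also assume $\as_s>0$. Put
\[
y=\zeta+D+b_\star,\qquad r=y+\max_kx_k .
\]
Both are nondecreasing. In Case I, $D\approx x_Kx_{K-1}$.

\begin{lemma}\label{lem:amp}
Suppose that, for all $t'\le t$ in an initial interval and all $k\le K$,
\begin{enumerate}[label=(H\arabic*)]
\item $r(t)\ll1$;
\item $e^{\lambda_k\delta^2(t-t')}y(t')\lesssim x_k(t)+y(t)$;
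\item $\delta\int_0^te^{\lambda_k\delta^2(t-t')}y(t')^k\,dt'$ is $O_*(x_s+y)$ if $k=s$, and $O_*(y)+o_*(x_k)$ if $k>s$.
\end{enumerate}
Then on this interval $b_k\lesssim x_k+y$, $b_{S_l}\lesssim y$, $\int_0^t|\theta|\lesssim r^2$, and
\begin{align}
\|a\|&\lesssim e^{-t/2}+y^s+\delta r,\label{eq:acrude}\\
a_k&=\delta\rho_kp_ke^{\lambda_k\delta^2t}+\as_k\,(G_k*m^k)+O(e^{-t/2})+o_*\big(\delta(x_k+y)\big),\label{eq:afine}\\
m&=m_0+D+\int_0^t\psi+o_*(y).\label{eq:mfine}
\end{align}
Here $*$ is convolution on $[0,t]$. The kernels satisfy $0\le G_k(t)\le C(e^{-t}+\delta^2e^{\lambda_k\delta^2t})$, and $G_k\ge c$ on $[0,1]$.
\end{lemma}

\begin{proof}
By (H1), $t\lesssim\delta^{-2}$. We assume $b_k\lesssim x_k+y$, $|m|\le2\ell y$, $\|a\|\le C$ and $\int|\theta|\le1/2$, and we recover these bounds.

\emph{Crude bounds.} All $B_\nu$ are $O_*(r)$, so Lemma~\ref{lem:expansion} applies. A tree with one vertex has value $O_*(\zeta)$, so $N_\nu[w^{k_\nu}]\lesssim r$. Hence $\int|\theta|\lesssim r^2$ and $R=1+O_*(r^2)$. Equation~\eqref{eq:a} gives $\|a\|\le\|a(0)\|e^{-t/2}+O_*(y^s+\delta r)$. Then $b_{S_l}\le C\delta\int\|a\|^2\lesssim y$.

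\emph{The noise correlations.} We claim that
\begin{equation}\label{eq:xi}
\xi_k(t)=\xi_k(0)+k\delta\int_0^ta_k+O_*\big(r(x_k+y)\big).
\end{equation}
Expand $T_k[\tilde w^k]$, and call the outer vertex $T_k$ the root. The term with no other vertex and no leaf $\ws$ is $\xi_k(0)+O_*(r^2\zeta)$. All other terms have coefficients $O_*(r)$, so replacing $\val$ by $\val_\infty$ in them costs $O_*(r\zeta)$. By Lemma~\ref{lem:values}(a), the terms with one other vertex and no leaf $\ws$ then give $k\delta\int a_k+O_*(r^2b_k)$. Principal terms with a leaf $\ws$ contain another vertex, so they are $O_*(ry)$.

The remaining principal terms have no leaf $\ws$ and at least three vertices besides the root. In Case II one of these has type $T_k$, by Lemma~\ref{lem:rules}(a), and the term is $O_*(rb_k)$. In Case I, a term that contains some $S_l$ is $O_*(ry)$. Otherwise its coefficient is $O_*(\prod_v(x_{k_v}+y))=O_*(ry+\prod_vx_{k_v})$, where $v$ ranges over the vertices other than the root. We have $x_j=x_Ke^{-(K-j)\delta^2t}$, and $\sum_v(K-k_v)\ge K-k$ by Lemma~\ref{lem:rules}(b). So $\prod_vx_{k_v}\le r^2x_k$. This proves~\eqref{eq:xi}.

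\emph{The coefficients.} By~\eqref{eq:a}, \eqref{eq:acrude} and~\eqref{eq:xi},
\[
\dot a_k=-\frac{a_k}{\rho_k}+\delta\xi_k(0)+k\delta^2\int_0^ta_k+\as_km^k+O_*\big(\delta r(x_k+y+e^{-t/2})\big).
\]
The roots of $\omega^2+\omega/\rho_k=k\delta^2$ are $\omega_+=\lambda_k\delta^2-O(\delta^4)$ and $\omega_-\le-1$. The solution without the last two terms, and the Green function, are
\[
\frac{\delta\xi_k(0)+\omega_+a_k(0)}{\omega_+-\omega_-}\,e^{\omega_+t}+O(e^{-t})
\qquad\text{and}\qquad
G_k(t)=\frac{\omega_+e^{\omega_+t}-\omega_-e^{\omega_-t}}{\omega_+-\omega_-}.
\]
The first fraction equals $\delta\rho_kp_k+O_*(\delta^3\zeta)$. By (H2), $G_k*(x_k+y)\lesssim x_k+y$. Also $G_k*e^{-t/2}\le C(e^{-t/2}+x_k)$. This gives~\eqref{eq:afine}. Now integrate~\eqref{eq:afine}, using $\int_0^tG_k\le Ce^{\lambda_k\delta^2t}$ and (H3). We recover $b_k\lesssim x_k+y$, and for $k>s$ we get
\begin{equation}\label{eq:top}
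\int_0^t\big|u_k(t')-\delta^2\rho_kp_ke^{\lambda_k\delta^2t'}\big|\,dt'=O_*(y)+o_*(x_k).
\end{equation}

\emph{The correlation.} Expand $\ip{\tilde w}{\ws}$. The terms $\tau=\circ$ and $\tau=\star$ give $m_0+\int\psi+O_*(r^2y)$. In the others, replacing $\val$ by $\val_\infty$ costs $O_*(r\zeta)$. Principal terms have at least two vertices, so they are $O_*(ry)$ if $\tau$ contains $\star$ or some $S_l$. In Case II there are no other principal terms, by Lemma~\ref{lem:rules}(a).

In Case I, the other principal terms contain a vertex different from $T_K$, by Lemma~\ref{lem:rules}(b). Those with at least four vertices are therefore $O_*(ry+x_K^3x_{K-1})=o_*(y)$. By Lemma~\ref{lem:values}(b), those with two vertices add up, within $o_*(y)$, to
\[
\chi\sum_{k=1}^{K-1}k\sqrt{k+1}\int_0^tu_{k+1}(t')\int_0^{t'}u_k(t'')\,dt''\,dt'.
\]
By~\eqref{eq:top}, the summand $k=K-1$ is $D+o_*(y)$. The other summands are $O_*(ry+x_{K-1}x_{K-2})$, and
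\[
x_{K-1}x_{K-2}=(\zeta^2)^{\frac2{2K-1}}(x_Kx_{K-1})^{\frac{2K-3}{2K-1}}\lesssim\zeta^{\frac2{2K-1}}\,y .
\]
This proves~\eqref{eq:mfine}, which improves the assumed bound on $|m|$.
\end{proof}

Let $y_0=\zeta+D$. The strength of the signal relative to the overfitting rate $\delta^2$ is measured by the increasing function
\[
\Gamma=\delta^{-2}y_0^{s-2}\,(\delta x_s+y_0^s).
\]

\begin{lemma}[The plateau]\label{lem:plateau}
Let $\alpha<s$. There is a constant $C_1$ such that, on an initial interval where $\max_kx_k\ll1$ and $\Gamma\le\ell^{-C_1}$, conditions (H1)--(H3) hold and $b_\star\le y_0/\ell^2$.
\end{lemma}

\begin{proof}
Assume $b_\star\le y_0$. Then (H1) holds. So does (H2), because $D$ is zero or grows faster than every $x_k$. We have $\zeta^{s-1}\ll\delta$ since $\alpha<s$, and $y_0^{s-1}\le\delta$ since $\Gamma\le1$. The integral in (H3) is therefore
\[
O_*\big(\zeta^{s-1}x_k/\delta+D^s/\delta\big)=o_*(x_k)+O_*(y).
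\]
So Lemma~\ref{lem:amp} applies. Similarly $G_s*y^s\lesssim\delta x_s+y^s$. By~\eqref{eq:acrude} and~\eqref{eq:afine},
\[
|\psi|\lesssim y^{s-1}|a_s|+y^s\|a\|\lesssim y^{s-1}\big(e^{-t/2}+\delta x_s+y^s\big)+o_*(\delta^2y).
\]
Integrating over a time $O_*(\delta^{-2})$ gives $b_\star\le\ell^C\Gamma y_0+o_*(y_0)$. Take $C_1=C+3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(iii)]
For $t\le(1-\eps)t_{\rm fit}$ we have $\max_kx_k\le\zeta^\eps$ and $x_s\ll\zeta^{1-\gamma}$. The assumption $\alpha<s-\gamma$ gives $\zeta^{s-1-\gamma}\lesssim\delta$. Hence $\Gamma\ll1$. Lemma~\ref{lem:plateau} and~\eqref{eq:mfine} give $m\lesssim\zeta$.
\end{proof}

\section{Recovery: Proof of Theorems~\ref{thm:generic} and~\ref{thm:upper}}\label{app:rec}

In this section we are either in Case I, or in Case II with $\alpha>s-\gamma$. In the latter case $\alpha>s-1\ge2$, so $\zeta=d^{-1/2}$ and $\delta\ll\zeta^{s-2}$. If moreover $\alpha\le s$, we assume $p_s>0$. By~\eqref{eq:signs}, this event has probability $1/2+o(1)$.

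\subsection{The end of the plateau}

If $\alpha<s$, define $t_1$ by $\Gamma(t_1)=\ell^{-C_1}$. If $\alpha\ge s$, let $t_1=\log^2d$. In the second case (H1)--(H3) are immediate on $[0,t_1]$ as long as $b_\star\le\zeta$, and they give $b_\star\lesssim\zeta^{s-1}$. Let $m_1$ be the value of $m$ at time $t_1$.

\emph{Case I.} We have $D\approx\delta^{1/(s-1)}$ when
\begin{equation}\label{eq:timeI}
e^{\delta^2t}\approx\delta^{-\frac{2s-3}{(s-1)(2K-1)}} .
\end{equation}
At such a time $x_K\approx\delta^{(K-s+1)/((s-1)(2K-1))}\ll1$. Also $x_s\ll\delta^{1/(s-1)}$, because $(s-2)(2K-1)>s(2s-3)$ for $K\ge s+3$. So the first term of $\Gamma$ is $\ll1$ up to such times, and $t_1$ satisfies~\eqref{eq:timeI}. By Lemma~\ref{lem:plateau},
\[
m_1>0,\qquad m_1\approx y(t_1)\approx\delta^{1/(s-1)},\qquad x_s(t_1)\ll m_1 .
\]

\emph{Case II.} If $\alpha<s$, then
\begin{equation}\label{eq:timeII}
e^{\lambda_s\delta^2t_1}\approx\delta\zeta^{1-s}\approx d^{(s-\alpha)/2},
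\end{equation}
so $\max_kx_k(t_1)\approx d^{-1/2+(s-\alpha)/(2\gamma)}\ll1$ and Lemma~\ref{lem:plateau} applies. For all $\alpha>s-\gamma$ we obtain
\[
m_1>0,\qquad m_1\approx y(t_1)\approx\zeta,\qquad\delta m_1^{2-s}\lesssim x_s(t_1).
\]

\subsection{Escape}

Put $\tilde m(t)=m_1+y(t)-y(t_1)$ and $m_2=\zeta^{1/(2s)}$. The function $\tilde m$ is nondecreasing, $\tilde m\approx y$, and $m_1\ll m_2\ll1$.

\begin{lemma}\label{lem:escape}
The function $\tilde m$ reaches $m_2$ at a time $t_2\le t_1+C_2\delta^{-2}\log\ell$, for some constant $C_2$. Conditions (H1)--(H3) hold up to $t_2$, and $m=(1+o(1))\tilde m$ on $[t_1,t_2]$.
\end{lemma}

\begin{proof}
We work on the window $[t_1,t_1+C_2\delta^{-2}\log\ell]$, stopped when $\tilde m=m_2$. On it $x_k$ and $D$ change by factors $O_*(1)$, so (H1) and (H2) persist. Write $\psi^-$ for the negative part of $\psi$, and assume
\begin{equation}\label{eq:boot}
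\int_{t_1}^t\psi^-\le\frac{\tilde m(t)}{10},\qquad\int_{t_1}^t\tilde m^k\le\ell\,m_1^{k+2-2s}\quad\text{for }k=s,\,s+1 .
\end{equation}
For $k=s$, the window contributes $O_*(\delta m_1^{2-s})$ to (H3). This is $O_*(m_1)$ in Case I and $O_*(x_s)$ in Case II. For $k>s$ it contributes $O_*(\delta m_1^{3-s})=O_*(m_1)$. So Lemma~\ref{lem:amp} applies, and
\[
m=\tilde m-2\int_{t_1}^t\psi^-+o_*(\tilde m)\in[\tilde m/2,\,2\tilde m].
\]

Since $\dot y\ll y$, the correlation changes by a bounded factor over a unit of time. Before $t_1$ it is positive in Case II, and at least $-O_*(\zeta)$ in Case I. Hence $G_s*m^s\ge c\tilde m^s-o_*(\delta x_s)$, and~\eqref{eq:afine} gives
\[
a_s\ge c\tilde m^s+\delta\rho_sp_se^{\lambda_s\delta^2t}-o_*\big(\delta(x_s+\tilde m)\big).
\]
If $p_s>0$, the second term absorbs the error $o_*(\delta x_s)$. If $p_s<0$, either we are in Case I and $x_s\ll\tilde m$, or $\alpha>s$ and $\delta x_s\ll\tilde m^s$. By~\eqref{eq:acrude}, the modes $k>s$ contribute $O_*(\tilde m^{2s})+o_*(\delta\tilde m^s)$ to $\psi$. Using $2\delta\tilde m^s\le\delta^2\tilde m+\tilde m^{2s-1}$, we get
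\begin{equation}\label{eq:drift}
\frac{d\tilde m}{dt}\ge\psi\ge c\,\tilde m^{2s-1}+c\,\delta p_s^+e^{\lambda_s\delta^2t}\,\tilde m^{s-1}-o_*(\delta^2\tilde m).
\end{equation}
In particular $\int_{t_1}^t\psi^-\ll\tilde m$. Dividing~\eqref{eq:drift} by $\tilde m^{s-1}$ or by $\tilde m^{s-2}$ and integrating gives the second part of~\eqref{eq:boot} with $C\log d$ in place of $\ell$. So~\eqref{eq:boot} persists.

Suppose that $\tilde m$ has not reached $m_2$ by the middle $t_*$ of the window. If $C_2$ is large, then at that time
\[
\tilde m^{2s-2}+\delta p_s^+e^{\lambda_s\delta^2t}\tilde m^{s-2}\ge\ell\delta^2 .
\]
In Case I this follows from the growth of $D$. In Case II it follows from the growth of the exponential if $\alpha\le s$, and it holds from the start if $\alpha>s$. After $t_*$, \eqref{eq:drift} gives $d\tilde m/dt\ge c\ell\delta^2\tilde m\,(\tilde m/\tilde m(t_*))^{s-2}$. Since $s\ge3$, solutions of this inequality blow up within a time $C/(\ell\delta^2)$. So $\tilde m$ reaches $m_2$ inside the window.
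\end{proof}

\subsection{Convergence}

At time $t_2$ all $B_\nu$ are $\ll1$, and $m_2^s\gg\delta$. Since $\dot y\ll y$, we have $m=(1+o(1))m_2$ on $[t_2-\log^2d,t_2]$. For $t\ge t_2$, assume that $m\ge\bar m/2$, that $|c_\circ|,|c_\star|\le2$, and that all $B_\nu\le d^{-\eps_0}$ for a small constant $\eps_0$. Lemmas~\ref{lem:ode} and~\ref{lem:expansion} give
\begin{gather*}
a_k(t)=\as_k\int_0^te^{-(t-t')/\rho_k}m_{t'}^k\,dt'+O_*(\delta),\\
\dot m=(1-m^2)\psi+O_*(\delta\|a\|),\qquad\theta=m\psi+O_*(\delta\|a\|).
\end{gather*}
Thus $\|a\|\le Cm^s$ and $|\dot m|\le Cm$. Each of the integrals above is then at least $cm_t^k$. It follows that
\[
\psi\ge cm^{2s-1},\qquad\theta\ge cm^{2s},\qquad|u_\nu|\le C\delta m^s\le C\delta m_2^{-s}\,\theta .
\]
Since $\dot B_\nu=|u_\nu|-\theta B_\nu$, we get $B_\nu\le\max(B_\nu(t_2),C\delta m_2^{-s})\ll1$. The coefficient $c_\circ$ decreases, and the expansion gives $c_\star=m+o(1)$. Finally, $\dot m\ge c(1-m^2)m^{2s-1}$ unless $1-m\ll1$. So all the assumed bounds persist forever.

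The correlation reaches $1/2$ within a further time $Cm_2^{2-2s}\ll\delta^{-2}$. From then on $\theta\ge c$, and the component of $w$ orthogonal to $\ws$ obeys $\dot w^\perp=-\theta w^\perp+O_*(\delta)$. After another time $C\log d$ we have $\|w-\ws\|\lesssim\delta$ and $a_k=\rho_k\as_k+O_*(\delta)$, and these bounds hold at all later times. So the flow recovers the model, with $t_{\rm rec}=t_1+o(\delta^{-2}\log d)$. The stated recovery times follow from~\eqref{eq:timeI} and~\eqref{eq:timeII}. This proves Theorem~\ref{thm:generic} and Theorem~\ref{thm:upper}(i)--(ii).\hfill$\square$

\section{Trapping: Proof of Theorem~\ref{thm:lower}}\label{app:trap}

We are in Case II, with $m_0>0$ and $\as_s>0$. Since $\alpha<s$, we have $\zeta^{s-1}\ll\delta$. In part (i), since $\gamma<1$, we have moreover $\zeta^{s-1-\gamma}\ll\delta$. In part (ii) we have $\alpha>2$, and we work on the event
\[
p_s<0\quad(s\text{ even}),\qquad\qquad p_s<0\ \text{ and }\ p_1\ip{T_1}{\ws}>0\quad(s\text{ odd}).
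\]
By~\eqref{eq:signs}, its probability tends to $1/2$ and $1/4$ respectively.

Fix $\eta=d^{-\kappa}$, with $\kappa>0$ so small that $\zeta^{1-\lambda_k/\lambda_1}\le\eta^2$ for all $k\ge2$. Then fix $\eps>0$ small compared with $\kappa$ and with the exponents in the relations $\ll$ above. In this section, $t_1$ and $t_2$ are defined by $x_1(t_1)=d^{-\eps}$ and $x_1(t_2)=d^{\eps}$. We assume
\begin{equation}\label{eq:trap1}
B_\star\lesssim\zeta
\end{equation}
and, for $t\ge t_1$,
\begin{equation}\label{eq:trap2}
|c_\circ|,|c_1|\le2,\qquad B_\nu\le\eta\ \text{ and }\ |u_\nu|\le\delta^2\eta\quad\text{for }\nu\ne T_1 .
\end{equation}
We will recover these bounds for all time. Under them Lemma~\ref{lem:expansion} applies. By Lemma~\ref{lem:rules}(a), each principal term of $m$ or of $N_\nu[w^{k_\nu-1},\ws]$ carries a factor $\bar c_\star$. Hence
\begin{equation}\label{eq:small}
m\lesssim\zeta,\qquad N_\nu[w^{k_\nu-1},\ws]\lesssim\zeta .
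\end{equation}
So it suffices to show that~\eqref{eq:trap1} and~\eqref{eq:trap2} persist.

\paragraph{Step 1: the linear mode saturates.} On $[0,t_1]$ we have $y\lesssim\zeta$, and (H1)--(H3) hold as in Lemma~\ref{lem:plateau}. So on this interval $R=1+o(1)$ and
\begin{equation}\label{eq:early}
a_k=(1+o(1))\delta\rho_kp_ke^{\lambda_k\delta^2t}+O(e^{-t/2}),\qquad c_1=(1+o(1))p_1e^{\lambda_1\delta^2t}+O_*(\zeta).
\end{equation}
The expansion gives $w=c_\circ w_0+c_1T_1+O_*(\eta)$. The vectors $w_0$ and $T_1$ are orthonormal up to $O_*(\zeta)$. Therefore
\[
c_\circ^2+c_1^2=1+O_*(\eta),\qquad\xi_1=c_1+O_*(\eta).
\]
For $t\ge t_1$ we have $\|a\|\lesssim\delta$, $\psi\lesssim\delta\eta\zeta^{s-1}\le\delta^2\eta$ and $\dot c_1\lesssim\delta^2$. Equation~\eqref{eq:a} then gives $a_1=\delta\rho_1c_1+O_*(\delta\eta)$. Since $\dot c_1=\delta a_1-\theta c_1$ and $\lambda_1=\rho_1$,
\[
\theta=\lambda_1\delta^2c_1^2+O_*(\delta^2\eta),\qquad\dot c_1=\lambda_1\delta^2c_1(1-c_1^2)+O_*(\delta^2\eta).
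\]
Now $|c_1(t_1)|\approx d^{-\eps}$ and $d^{-2\eps}\gg\eta$. So for $t\ge t_1$, $c_1$ keeps the sign of $p_1$, $|c_1|\gtrsim d^{-\eps}$ and $\theta\ge0$. For $t\ge t_2$, $c_1^2=1-o(1)$ and $\theta=(\lambda_1-o(1))\delta^2$. In particular,
\begin{equation}\label{eq:memory}
R(t,t')\le2\ \text{ for }t'\le t,\qquad\int_0^tR(t,t')\,dt'\le C\delta^{-2}\log d .
\end{equation}
For $t\ge t_1$ we also have $u_{S_l}\lesssim\delta^3$, and so $B_{S_l}\lesssim\delta$. This recovers~\eqref{eq:trap2} for $c_\circ$, $c_1$ and the types $S_l$.

\paragraph{Step 2: the other modes stay small.} Let $\mathsf C(t,t')=c_\circ(t)c_\circ(t')+c_1(t)c_1(t')$, so that $|\mathsf C|\le1+O_*(\eta)$. Write $B_k=B_{T_k}$. We claim that, for $k\ge2$,
\begin{equation}\label{eq:volterra}
\xi_k(t)=k\int_0^tR(t,t')\,\mathsf C(t,t')^{k-1}u_k(t')\,dt'+O_*\big(\zeta+\eta B_k(t)\big).
\end{equation}
Replacing $\val$ by $\val_\infty$, and discarding the terms with a leaf $\ws$, costs $O_*(\zeta)$. By Lemma~\ref{lem:rules}(a), each remaining principal term has a second vertex $T_k$. By Lemma~\ref{lem:values}(c), the terms in which all further vertices are $T_1$ add up to the integral in~\eqref{eq:volterra}.

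In any other term, unfold~\eqref{eq:coef} along the path to the second vertex $T_k$. The factors $R$ multiply along this path, so the coefficient is at most
\[
C\int_0^tR(t,t')|u_k(t')|\prod_v\Big(\int_{t'}^t|u_{\nu(v)}|\Big)\,dt'
\]
times the running suprema of the coefficients off the path. Here $v$ ranges over the intermediate vertices of the path, none of which is $T_1$. Each inner integral is $O_*(\eta)(1+\delta^2(t-t'))$. The range $\delta^2(t-t')\ge\log^2d$ is negligible, because there $R(t,t')\le e^{-c\delta^2(t-t')}$. The term has a further vertex other than $T_1$, on or off the path, and this vertex supplies a factor $O_*(\eta)$. This proves~\eqref{eq:volterra}.

Since $m^s\ll\delta\zeta$, equation~\eqref{eq:a} reads, for $t\ge t_1$,
\begin{equation}\label{eq:lag}
\dot a_k=-a_k/\rho_k+\delta\xi_k+O_*(\delta\zeta).
\end{equation}
Together with~\eqref{eq:volterra} and~\eqref{eq:early}, this gives
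\begin{equation}\label{eq:record}
|u_k|\le\delta^2\big[(\lambda_k+O_*(\eta))\bar B_k+O_*(x_k(t_1))\big],\qquad\dot B_k=|u_k|-\theta B_k .
\end{equation}
On $[t_1,t_2]$, Gr\"onwall's lemma gives $\bar B_k\lesssim x_k(t_2)$. After $t_2$, $\theta/\delta^2$ exceeds $\lambda_k$ by a positive constant. So $\dot B_k<0$ whenever $B_k=\bar B_k$, unless $B_k\lesssim x_k(t_1)$. Therefore, for all $t\ge t_1$,
\begin{equation}\label{eq:peak}
B_k+\delta^{-2}|u_k|\lesssim x_k(t_2)\le d^\eps\zeta^{1-\lambda_k/\lambda_1}\ll\eta .
\end{equation}
This recovers the rest of~\eqref{eq:trap2}.

\paragraph{Step 3: the signal does not push $m$ outwards.} We show that
\begin{equation}\label{eq:inward}
\sgn(m)\,\psi+|\psi|\ll\zeta\,(\delta^2+e^{-t/2}).
\end{equation}
In part (i), \eqref{eq:small}, \eqref{eq:early} and~\eqref{eq:peak} give $\psi\lesssim\zeta^{s-1}(e^{-t/2}+\delta d^\eps\zeta^{1-\gamma})$, which implies~\eqref{eq:inward}.

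In part (ii), we first bound the positive part $a_s^+$. By~\eqref{eq:early}, $a_s^+\le Ce^{-t/2}$ on $[0,t_1]$, and $a_s(t_1)<0$. Let $t\ge t_1$. By Step 1, $\mathsf C(t,t')\ge-O_*(\zeta)$ for all $t'\le t$, and
\[
\mathsf C(t,t')^{s-1}\ge d^{-2s\eps}\gg\eta\qquad\text{for }t'\ge t_1-\delta^{-2}.
\]
In~\eqref{eq:volterra} for $k=s$, split at $t_1$ both the main integral and the integral that defines $B_s(t)$. The times $t'\in[t_1-\delta^{-2},t_1]$ give a negative contribution of size $\gtrsim d^{-2s\eps}R(t,t_1)x_s(t_1)$. The positive contributions and errors from $t'\le t_1$ are $O_*(\zeta+\eta R(t,t_1)x_s(t_1))$. So the times $t'\le t_1$ contribute at most $O_*(\zeta)$ in total. For $t'\ge t_1$, the negative part of $u_s$ gives a nonpositive contribution, even with its share of the error. Hence
\[
\xi_s(t)\le(s+O_*(\eta))B^+(t)+O_*(\zeta),\qquad B^+(t):=\int_{t_1}^tR(t,t')\,u_s^+(t')\,dt'.
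\]
By~\eqref{eq:lag}, the pair $(u_s^+,B^+)$ satisfies~\eqref{eq:record} with $\zeta$ in place of $x_s(t_1)$, and $B^+(t_1)=0$. The argument of Step 2 gives $B^+\lesssim\zeta e^{\lambda_s\delta^2(t_2-t_1)}\le d^{2\eps}\zeta$. Thus, at all times,
\[
a_s^+\lesssim e^{-t/2}+d^{2\eps}\delta\zeta .
\]
If $s$ is even, or if $m>0$, then $\sgn(m)m^{s-1}\ge0$, and so
\[
\sgn(m)\psi+|\psi|\le C\big(a_s^+|m|^{s-1}+\|a\||m|^s\big)\lesssim\zeta^{s-1}\big(e^{-t/2}+d^{2\eps}\delta\zeta\big).
\]
This implies~\eqref{eq:inward}.

It remains to check that $m$ stays positive when $s$ is odd. By Lemma~\ref{lem:plateau}, $m=(1+o(1))m_0$ up to time $\eps\delta^{-2}\log d$. After that time, \eqref{eq:early}, \eqref{eq:trap2} and Step 1 show that $u_1$ has the sign of $p_1$, and that $u_\nu\ll|u_1|$ for $\nu\ne T_1$. By~\eqref{eq:w} and~\eqref{eq:small},
\begin{equation}\label{eq:mdot}
\dot m=\psi-\theta m+u_1\ip{T_1}{\ws}+O_*\Big(\zeta\sum_{\nu\ne T_1}|u_\nu|\Big).
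\end{equation}
We have $|\ip{T_1}{\ws}|\approx\zeta$ and $p_1\ip{T_1}{\ws}>0$. So $\dot m>0$ whenever $m=0$, and $m$ cannot vanish.

\paragraph{Step 4: conclusion.} Equation~\eqref{eq:mdot} holds in both parts, for either parity and at all times. We have $|u_1|\le C(\delta^2+\delta e^{-t/2})$ and $|\ip{T_1}{\ws}|\le\ell\zeta$, and $u_\nu\ll\delta^2+e^{-t/2}$ for $\nu\ne T_1$. With~\eqref{eq:inward}, this gives for almost every $t$
\[
\frac{d|m|}{dt}+\theta|m|+|\psi|\le C\ell\zeta\,(\delta^2+e^{-t/2}).
\]
Integrating against $R$ and using~\eqref{eq:memory},
\[
|m_t|+B_\star(t)\le C\ell\zeta\log d\le\ell^2\zeta .
\]
This improves~\eqref{eq:trap1}. So~\eqref{eq:trap1} and~\eqref{eq:trap2} hold for all time, and the flow is trapped.\hfill$\square$

\end{document}
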